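# A Square-Root Law for the Stability of LMS with Nonstationary Filtered Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—Guo, Ljung, and Wang proved that persistent excitation is equivalent to small-step exponential moment stability of LMS when the regressors are a linear filtering of φ-mixing noise with Gaussian-type tails, and the filter has a summable envelope. We determine how far the hypothesis on the filter can be relaxed. Let $\omega(r)$ be the largest fraction of a time window on which an input of energy $r^2$ per instant can hold the filter output at or above unit level. Their hypothesis gives $\omega(r)=O(r^2)$. We show that $\omega(r)=o(r)$ is enough, both for their noise class with any BIBO-stable filter and for every Gaussian sequence with bounded second moments. For such Gaussian sequences, excitation and $\omega(r)=o(r)$ are together necessary and sufficient for stability in all moments that tolerates a fixed, arbitrarily small, relative variation of the step-size. For an exactly constant step-size, the necessary condition becomes $\omega(r)=o(r\log(1/r))$. Two examples show that the sufficient condition and this logarithm are both sharp.

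*Index Terms*—Data reuse, exponential stability, Gaussian signals, LMS algorithm, time-varying filters.

## I. INTRODUCTION

### A. The Contribution

Given regressors $\phi_k\in\mathbb R^d$ and observations $z_k$, the least mean squares (LMS) algorithm with step-size $\mu$ is

$$x_{k+1}=x_k+\mu\phi_k(z_k-\phi_k^\top x_k).\tag{1}$$

Over a *window* $I$, that is, a finite interval of positive integers, its errors are propagated by

$$\beta_\mu(I)=\prod_{k\in I}(I_d-\mu\phi_k\phi_k^\top),\tag{2}$$

with later factors on the left. Tracking analysis requires constants $M,\alpha,\mu^*>0$, depending on $p$, such that

$$E\|\beta_\mu(I)\|^p\le Me^{-\alpha\mu|I|},\qquad\forall I,\ \forall\mu\in(0,\mu^*].\tag{3}$$

Guo, Ljung, and Wang [1] showed that (3) is equivalent to the excitation condition

$$\sum_{i=k+1}^{k+h}E[\phi_i\phi_i^\top]\ge\delta I_d,\quad\forall k\ge0,\quad\text{for some }h,\delta>0,\tag{4}$$

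for signals of the form

$$\phi_k=\xi_k+(A\varepsilon)_k,\qquad(A\varepsilon)_k=\sum_{j\in\mathbb Z}A_{kj}\varepsilon_j.\tag{5}$$

Here $\xi$ is bounded and deterministic, the noise $\varepsilon$ is φ-mixing with Gaussian-type tails, and the deterministic filter has a summable envelope:

$$\sum_j\sup_k\|A_{k,k-j}\|<\infty.\tag{6}$$

Some restriction on $A$ is needed, since $\phi_k\equiv\varepsilon_0$ is unstable for Gaussian $\varepsilon_0$. This paper finds the restriction. It is expressed by the *duty function*

$$\omega(r)=\sup\left\{\frac{\#\{k\in I:|(Ay)_k|\ge1\}}{|I|}\ :\ I\text{ a window},\ \sum_j|y_j|^2\le r^2|I|\right\}.\tag{7}$$

All orders of magnitude of $\omega$ refer to $r\to0$. If $A$ is bounded on $\ell^2$, as it is under (6), then $\omega(r)\le\|A\|^2r^2$. The true boundary is the square root of this order. Under the precise assumptions of Section II, we prove the following.

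- *Sufficiency.* The theorem of [1] holds for every bounded-input bounded-output (BIBO) stable filter with $\omega(r)=o(r)$. For white Gaussian noise, bounded output variances can replace BIBO stability.
- *Necessity.* For Gaussian signals, $\omega(r)=o(r)$ is necessary if (3) is to hold for all $p$ whenever the step-sizes vary in $[(1-\eta)\mu,\mu]$, for a fixed $\eta>0$. No stationarity, mixing, or Markov property is assumed.
- *Constant step-sizes.* Here the necessary condition is weaker by a factor $\log(1/r)$, and this factor cannot be reduced.

The scale can be guessed as follows. A Gaussian excursion of the noise by $y/\sqrt\mu$ has log-probability about $-\|y\|^2/(2\mu)$. If it makes $N$ factors of (2) expanding, it adds about $pN$ to the logarithm of $\|\beta_\mu\|^p$. Ordinary contraction subtracts about $p\mu|I|$. At the worst $\mu$, these terms balance when $N$ is of order $\|y\|\sqrt{|I|/p}$. This guess ignores cancellation between expanding and contracting factors, which is the source of the logarithm.

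### B. Earlier Work

Early stability results for equations with random coefficients include [2]. Guo [3] proved that (4) is necessary and sufficient for bounded φ-mixing signals. Guo and Ljung [4] admitted unbounded signals, and [1], the work closest to ours, reached filtered Gaussian noise under (6).

Later work has concentrated on Markovian signals. Priouret and Veretennikov [5], and Durmus *et al.* [6] for nonsymmetric coefficients, obtained stability from super-Lyapunov drift conditions. Particular unstable processes are also known. One is in [6, Example 1]. Recently, Li and Wu [7] constructed a Markov chain with Gaussian marginals, but not jointly Gaussian, for which the stationary LMS error has no finite moment. We know of no earlier necessary and sufficient condition on the temporal dependence of a general Gaussian signal.

Our proofs borrow several tools. Concentration is derived from the transportation method of Marton [9] and Talagrand [8]. Lemma 2 is a weighted form of [1, Lemma 5], which is due to Guo. The integral transform in Section IV-B is familiar from the $\cos\pi\rho$ theorem for entire functions [10]. Cancellation in products of Chebyshev factors is classical in the design of step-size schedules [11], [12].

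## II. THE MAIN RESULTS

### A. Notations

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm of a matrix or the $\ell^2$ norm of a sequence, and $\log_+x=\max(0,\log x)$. The signal is always given by (5), with $\sup_k|\xi_k|<\infty$, under one of two conditions.

**Condition G.** The $\varepsilon_j$ are independent standard Gaussian vectors, and $\sup_k\sum_j\|A_{kj}\|^2<\infty$.

**Condition M.** The filter is BIBO stable, i.e., $\sup_k\sum_j\|A_{kj}\|<\infty$. The noise is φ-mixing: there is $\varphi(s)\to0$ such that $|P(B_2\mid B_1)-P(B_2)|\le\varphi(s)$ for all $k$, $B_1\in\sigma(\varepsilon_j,j\le k)$ and $B_2\in\sigma(\varepsilon_j,j\ge k+s)$. Moreover, for some $\alpha_0,K_0>0$ and $M_0\ge1$,

$$E\exp\Big(\alpha_0\sum_{j\in S}|\varepsilon_j|^2\Big)\le M_0e^{K_0|S|},\qquad\text{for all finite }S\subset\mathbb Z.\tag{8}$$

The noise in Condition M is exactly that of [1, Th. 2]. Condition G covers, in law, every Gaussian sequence with $\sup_kE|\phi_k|^2<\infty$. In that case $\omega$ depends only on the covariance, since $\{Ay:\|y\|\le1\}$ is the unit ball of its reproducing kernel Hilbert space. Under either condition, all moments of $\phi_k$ are bounded uniformly in $k$.

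For a deterministic sequence $g$, let $\beta_\mu^g(I)$ be (2) with $\mu g_k$ in place of $\mu$ in the $k$th factor. For $p>0$ and $\eta\in[0,1)$, we write $\phi\in\mathcal S_p^\eta$ if (3) holds for $\beta_\mu^g$, with the same constants for all $g\in[1-\eta,1]^{\mathbb N}$. Thus $\mathcal S_p=\mathcal S_p^0$ is the stability notion of [1].

### B. The Main Results

**Theorem 1.** *Let Condition G or M hold, and let $\eta\in[0,1)$.*

1. *If $\phi\in\mathcal S_p^\eta$ for some $p>0$, then (4) holds.*
2. *If (4) holds and $\omega(r)=o(r)$, then $\phi\in\mathcal S_p^\eta$ for every $p>0$.*
3. *If (4) holds and $\omega(r)=O(r)$, then $\phi\in\mathcal S_p^\eta$ for all sufficiently small $p>0$.*

*Remark 1:* Condition (6) implies BIBO stability and, by Young's inequality, boundedness on $\ell^2$. Hence Theorem 1 contains [1, Th. 2].

The next theorem is the converse.

**Theorem 2.** *Let Condition G hold and let $\phi\in\mathcal S_p^\eta$. There is a constant $C$, depending only on $d$, $\eta$, and $\sup_kE|\phi_k|^2$, such that*

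$$\limsup_{r\to0}\frac{\omega(r)}{r}\le\frac C{\sqrt p}\quad\text{if }\eta>0,\qquad\quad\limsup_{r\to0}\frac{\omega(r)}{r\log(1/r)}\le\frac C{\sqrt p}\quad\text{if }\eta=0.$$

Together, the two theorems give an exact criterion.

**Corollary 1.** *Let $\phi$ be any Gaussian sequence with $\sup_kE|\phi_k|^2<\infty$, and fix $\eta\in(0,1)$.*

1. *$\phi\in\mathcal S_p^\eta$ for every $p>0$ if and only if (4) holds and $\omega(r)=o(r)$.*
2. *$\phi\in\mathcal S_p^\eta$ for some $p>0$ if and only if (4) holds and $\omega(r)=O(r)$.*

For $\eta=0$ and stability in all moments, Theorems 1 and 2 leave a gap between $o(r)$ and $o(r\log(1/r))$. Neither end of the gap can be moved.

**Theorem 3.** *There are scalar Gaussian signals, generated by causal BIBO-stable filters and satisfying (4), with the following properties.*

1. *For the first signal, every $\phi_k$ is standard normal and $\omega(r)\le3r+r^2$, but $\sup_IE\beta_\mu(I)^2=\infty$ for every $\mu>0$.*
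2. *Given any positive function $\psi(r)=o(r\log(1/r))$, the second signal belongs to $\mathcal S_p$ for every $p>0$, but $\omega(r_m)\ge\psi(r_m)$ along a sequence $r_m\to0$.*

*Remark 2:* Take $\psi(r)=r\sqrt{\log(1/r)}$. The second signal is then stable in every moment, yet by Theorem 2 it lies in no $\mathcal S_p^\eta$ with $\eta>0$. Its stability does not survive any step-size tolerance.

The proofs are in Section IV.

## III. APPLICATIONS

### A. Admissible Filters

Call a BIBO-stable filter *admissible* if the conclusion of [1, Th. 2] holds for it. That is, for every noise as in Condition M and every bounded $\xi$, (4) implies $\phi\in\mathcal S_p$ for all $p\ge1$.

Hypothesis (6) is unaffected by small time-varying changes in the output gain. The next result identifies the weakest hypothesis on BIBO-stable filters that shares this property.

**Corollary 2.** *Let $A$ be BIBO stable and fix $\eta\in(0,1)$. The filters $(\sqrt{g_k}A_{kj})$, $g\in[1-\eta,1]^{\mathbb N}$, are all admissible if and only if $\omega(r)=o(r)$.*

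*Proof:* These gains do not increase $\omega$, so sufficiency follows from Theorem 1.

Conversely, take white Gaussian noise, and let $\xi_k$ cycle through the coordinate vectors. Each sequence $\sqrt{g_k}\phi_k$ satisfies (4), and so belongs to $\mathcal S_{2p}$ for every $p\ge1$. Fix $p$. The compact product space $[1-\eta,1]^{\mathbb N}$ is then the union of the closed sets

$$\{g:E\|\beta_\mu^g(I)\|^{2p}\le ie^{-\mu|I|/i}\ \text{ for all }I\text{ and all }\mu\le1/i\},\qquad i=1,2,\dots.$$

By Baire's theorem, one of them contains a nonempty open set. Hence, for some $k_0$, its defining bound holds for all $g$ and all windows lying after $k_0$. The first $k_0$ factors have bounded moments, so the Schwarz inequality gives $\phi\in\mathcal S_p^\eta$. Now apply Theorem 2 and let $p\to\infty$. □

### B. Data Reuse

Let $\phi_k=\varepsilon_{\pi(k)}$, where the $\varepsilon_j$ are independent $N(0,I_d)$ samples and $\pi$ is any deterministic schedule. Let $N(n,s)$ be the largest number of instants, within a window of length $n$, that $s$ samples can occupy. For these signals there is no logarithmic gap.

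**Corollary 3.** *For such a schedule, $\phi\in\mathcal S_p$ for every $p>0$ if and only if $N(n,s)/\sqrt{ns}\to0$ as $s/n\to0$.*

*Proof:* Condition (4) holds, and $\omega(r)=\sup_nN(n,\lfloor r^2n\rfloor)/n$. The stated condition is therefore equivalent to $\omega(r)=o(r)$, and is sufficient.

For necessity, apply Lemma 6 below with $|y_j|=2$ on the chosen $s$ samples and $y_j=0$ elsewhere. The function $\ell$ in that lemma has $\ell(0)=0$ and $\ell(2)>0$, and we obtain

$$\ell(2)N(n,s)\le2C_1\sqrt{ns/p}+4K_ps.$$

Divide by $\sqrt{ns}$, let $s/n\to0$, and then let $p\to\infty$. □

For example, suppose that one sample is replayed and all others are used once. Replaying it at the perfect cubes preserves (3) for every $p$. Replaying it at the perfect squares does not.

## IV. PROOF OF THEOREMS 1, 2, AND 3

Throughout, $n=|I|$ and $m_4=\sup_kE|\phi_k|^4$. Let $P$ be the law of the noise, and let $H(Q)$ be the relative entropy of a law $Q$ with respect to $P$. We use the entropy inequality

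$$E_QW\le H(Q)+\log Ee^W,\tag{9}$$

which is an equality when $dQ/dP$ is proportional to $e^W$.

Under Condition G, once $I$ is fixed, we replace $\varepsilon$ by its projection on the span of the rows of $A$ indexed by $I$. This is a standard Gaussian vector in a finite-dimensional subspace of $\ell^2$. Talagrand's inequality [8] states that for any $Q$ there is a coupling of $\varepsilon\sim P$ and $\varepsilon'\sim Q$ with

$$E\|\varepsilon-\varepsilon'\|^2\le2H(Q).\tag{10}$$

In this case we put $\|y\|_I=\|y\|$ and $M_0=1$.

Under Condition M, we rescale the filter and the noise so that $\sup_k\sum_j\|A_{kj}\|\le1$. This does not affect the order of $\omega$. We put

$$w_j=\min\Big(1,\sum_{k\in I}\|A_{kj}\|\Big),\qquad\|y\|_I^2=\sum_jw_j|y_j|^2,$$

and note that $\sum_jw_j\le n$.

### A. Proof of Theorem 1

We begin with five lemmas. In them we assume Condition G or M, and

$$\limsup_{r\to0}\omega(r)/r<\kappa<\infty.$$

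**Lemma 1.** *There is a constant $K$, and for each $\tau>0$ a constant $C_\tau$, such that for all $I$ and all $y$ with $\|y\|_I<\infty$,*

$$\sum_{k\in I}\log_+|(Ay)_k|\le2\kappa\sqrt n\,\|y\|_I+K\|y\|_I^2,\tag{11}$$

$$\sum_{k\in I}\min(1,|(Ay)_k|)\le\tau n+C_\tau\|y\|_I^2.\tag{12}$$

*Proof:* Since $\omega\le1$, there is $K_1$ with $\omega(r)\le\kappa r+K_1r^2$ for all $r>0$. Thus, for $y\in\ell^2$ and $t>0$,

$$\#\{k\in I:|(Ay)_k|\ge t\}\le\kappa\sqrt n\,\|y\|/t+K_1\|y\|^2/t^2.$$

Integration against $dt/t$ over $[1,\infty)$ gives (11), with $\kappa$ in place of $2\kappa$ and $\|y\|$ in place of $\|y\|_I$. Taking $t=\tau/2$ and using the arithmetic-geometric mean inequality gives (12) with $\|y\|$. This settles Condition G.

Under Condition M, write $y=y'+y''$, where $y'$ is the restriction of $y$ to $\{j:w_j=1\}$. Then $\|y'\|\le\|y\|_I$, and the Schwarz inequality gives

$$\sum_{k\in I}|(Ay'')_k|^2\le\sum_{k\in I}\sum_j\|A_{kj}\|\,|y_j''|^2\le\|y\|_I^2.$$

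Apply the bounds already proved to $y'$, and use

$$\log_+|a+b|\le\log_+|2a|+4|b|^2,\qquad\min(1,|a+b|)\le\min(1,|a|)+\tau+|b|^2/\tau.$$

Renaming the constants finishes the proof. □

**Lemma 2.** *Under Condition M, let $Z_L=\sum_jw_j|\varepsilon_j|^2\mathbf 1(|\varepsilon_j|>L)$ and $\nu_L=e^{K_0-\alpha_0L^2/2}$. Then*

$$Ee^{\alpha_0Z_L/2}\le M_0e^{\nu_Ln}.$$

*Proof:* For a finite set $S$, expand the product below and apply (8):

$$E\prod_{j\in S}e^{\frac{\alpha_0}2|\varepsilon_j|^2\mathbf 1(|\varepsilon_j|>L)}\le E\prod_{j\in S}\Big(1+e^{-\alpha_0L^2/2}e^{\alpha_0|\varepsilon_j|^2}\Big)\le M_0(1+\nu_L)^{|S|}.$$

Now $w_j=\int_0^1\mathbf 1(j\in S_t)\,dt$, where $S_t=\{j:w_j>t\}$ and $\int_0^1|S_t|\,dt\le n$. The claim follows from the convexity of $Z\mapsto\log Ee^Z$. □

The next lemma controls the expanding factors.

**Lemma 3.** *Let $V=\sum_{k\in I}\log_+(\mu|\phi_k|^2)$. There is $C_0$, independent of $q$ and $\kappa$, such that for each $q>0$, all sufficiently small $\mu$, and all $I$,*

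$$Ee^{qV}\le M_0\exp(C_0q^2\kappa^2\mu n).$$

*Proof:* For any vectors $b_k$,

$$\log_+(\mu|b_k+(Ay)_k|^2)\le\log_+(4\mu|b_k|^2)+2\log_+|2\sqrt\mu(Ay)_k|.$$

Fix $\lambda>0$, and let $8qK\mu\le\lambda/2$. Applying (11) to $2\sqrt\mu\,y$ gives

$$q\sum_{k\in I}\log_+(\mu|b_k+(Ay)_k|^2)\le q\sum_{k\in I}\log_+(4\mu|b_k|^2)+\lambda\|y\|_I^2+\frac{32q^2\kappa^2\mu n}\lambda.\tag{13}$$

Under Condition G, let $dQ/dP$ be proportional to $e^{qV}$, and take the coupling (10). Use (13) with $b=\phi$, $y=\varepsilon'-\varepsilon$, and $\lambda=1/2$. Since $\log_+x\le x^2$,

$$\log Ee^{qV}=qE_QV-H(Q)\le16qm_4\mu^2n+64q^2\kappa^2\mu n.$$

So $C_0=65$ works.

Under Condition M, take $L=1/(4\sqrt\mu)$, $y_j=\varepsilon_j\mathbf 1(|\varepsilon_j|>L)$, $b=\phi-Ay$, and $\lambda=\alpha_0/2$. For small $\mu$ we have $|b_k|\le2L$, so the first sum on the right of (13) vanishes. Also $\|y\|_I^2=Z_L$ and $\nu_L=o(\mu)$. By Lemma 2, $C_0=65/\alpha_0$ works. □

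Call a function $F$ on $(\mathbb R^d)^I$ *Lipschitz* if

$$|F(x)-F(x')|\le\sum_{k\in I}\min(1,|x_k-x_k'|).$$

**Lemma 4.** *For each $\tau>0$ there are $\theta>0$ and $n_0$ such that, for all windows with $n\ge n_0$ and all Lipschitz $F$,*

$$P\{F(\phi)\le EF(\phi)-\tau n\}\le e^{-\theta n}.$$

*Proof:* Suppose that the event has probability greater than $e^{-\theta n}$. Let $Q$ be $P$ conditioned on it, so that $H(Q)<\theta n$. By (12), every coupling of $\varepsilon\sim P$ and $\varepsilon'\sim Q$ satisfies

$$\tau n\le EF-E_QF\le\tau n/2+C_{\tau/2}E\|\varepsilon-\varepsilon'\|_I^2.$$

We reach a contradiction by making $n^{-1}E\|\varepsilon-\varepsilon'\|_I^2$ arbitrarily small through the choice of $\theta$ and $n_0$. Under Condition G, this is immediate from (10).

Under Condition M, cut $\mathbb Z$ periodically into blocks of length $t$ separated by gaps of length $s$. For some shift of this pattern, the gaps have total weight $\sum w_j$ at most $ns/t$. Keep finitely many blocks $D_1<\dots<D_B$, so that the indices outside them have weight at most $2ns/t$.

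Put $X_i=(\varepsilon_j)_{j\in D_i}$, and let $P_i$ be its law under $P$. Define

$$\Delta_i=E_Q\big\|Q(X_i\in\cdot\mid X_1,\dots,X_{i-1})-P(X_i\in\cdot\mid X_1,\dots,X_{i-1})\big\|_{\rm TV}.$$

Pinsker's inequality and the chain rule for entropy give $\sum_i\Delta_i^2\le\theta n/2$. By mixing, the conditional $P$-law of $X_i$ is within $\varphi(s)$ of $P_i$ in total variation. This holds $P$-a.s., and hence $Q$-a.s.

For $i=1,\dots,B$ in turn, couple the conditional $Q$-law of the next block maximally with $P_i$. This produces blocks $X_i'$ with joint law $Q$ and independent blocks $X_i^*\sim P_i$, such that

$$\Pr(X_i'\ne X_i^*)\le\Delta_i+\varphi(s).$$

The same construction with $P$ in place of $Q$ has mismatch probability at most $\varphi(s)$. Glue the two couplings along $X^*$, and draw the remaining coordinates from their conditional laws.

The block weights are at most $t$ and sum to at most $n$, so their squares sum to at most $tn$. The Schwarz inequality yields

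$$\sum_jw_j\Pr(\varepsilon_j\ne\varepsilon_j')\le n\Big(\sqrt{t\theta/2}+2\varphi(s)+2s/t\Big).$$

Next,

$$\|\varepsilon-\varepsilon'\|_I^2\le4L^2\sum_jw_j\mathbf 1(\varepsilon_j\ne\varepsilon_j')+4Z_L(\varepsilon)+4Z_L(\varepsilon').$$

Bounding the last two expectations by (9) and Lemma 2, we find

$$\frac{E\|\varepsilon-\varepsilon'\|_I^2}n\le4L^2\Big(\sqrt{t\theta/2}+2\varphi(s)+\frac{2s}t\Big)+\frac{16}{\alpha_0}\Big(\theta+\nu_L+\frac{\log M_0}n\Big).$$

The right side becomes arbitrarily small on choosing $L,s,t,\theta,n_0$, in that order. □

For a window $J$, put

$$G_J=\min_{|u|=1}\sum_{k\in J}\min(1,|u^\top\phi_k|).$$

This is a Lipschitz function with values in $[0,|J|]$.

**Lemma 5.** *Let (4) hold. There are $c_1>0$, depending only on $h,\delta,m_4$, and an integer $T$ such that $EG_J\ge c_1T$ whenever $|J|=T$.*

*Proof:* Let $T$ be a multiple of $h$, and put $F_u=\sum_{k\in J}\min(1,|u^\top\phi_k|)$ for $|u|=1$. For $x\ge0$ and $L\ge1$,

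$$x^2\le L^2\min(1,x)+x^4/L^2.$$

Take $L^2=\max(1,2hm_4/\delta)$. Then (4) gives $EF_u\ge4c_1T$, where $c_1=\delta/(8hL^2)$.

Let $\mathcal U$ be a finite net of the unit sphere with mesh $c_1m_4^{-1/4}$. By Lemma 4 with $\tau=c_1$, for large $T$,

$$E\min_{u\in\mathcal U}F_u\ge3c_1T(1-|\mathcal U|e^{-\theta T})\ge2c_1T.$$

Passing from the net to the sphere lowers the expectation by at most $c_1m_4^{-1/4}\sum_{k\in J}E|\phi_k|\le c_1T$. □

*Sufficiency (parts 2 and 3):* Divide $I$ into blocks $J$ of length $T$ and a shorter remainder. For $n\ge4T$, the Lipschitz function $\sum_JG_J$ has mean at least $3c_1n/4$. By Lemma 4, it exceeds $c_1n/2$ except with exponentially small probability. When it does, at least $c_1n/(4T)$ blocks have $G_J\ge c_1T/4$. On each of these, the Schwarz inequality gives

$$\sum_{k\in J}\phi_k\phi_k^\top\ge\frac{c_1^2T}{16}I_d.\tag{14}$$

Choose $R$ with $m_4/R^4\le c_1/(16T)$. Apply Lemma 4, with $\tau=c_1/(16T)$, to the function $-\sum_{k\in I}\min(1,(|\phi_k|-R)_+)$. Except with exponentially small probability, at most $c_1n/(8T)$ instants have $|\phi_k|\ge R+1$.

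Hence there are $\theta>0$ and $n_0$, independent of $\mu$, with the following property. For $n\ge n_0$, outside an event of probability at most $2e^{-\theta n}$, at least $c_1n/(8T)$ blocks satisfy both (14) and $\max_{k\in J}|\phi_k|\le R+1$.

On such a block,

$$\beta_\mu^g(J)=I_d-\mu\sum_{k\in J}g_k\phi_k\phi_k^\top+O(\mu^2),$$

with a constant depending only on $T$ and $R$. For small $\mu$, therefore,

$$\|\beta_\mu^g(J)\|\le\exp\{-\mu(1-\eta)c_1^2T/32\}.$$

Every single factor of $\beta_\mu^g(I)$ has norm at most $\max(1,\mu|\phi_k|^2)$. So $\|\beta_\mu^g(I)\|\le e^V$ always. Outside the exceptional event,

$$\|\beta_\mu^g(I)\|\le e^{V-c_2\mu n},\qquad c_2=(1-\eta)c_1^3/256.$$

For small $\mu$, the Schwarz inequality and Lemma 3 now give

$$E\|\beta_\mu^g(I)\|^p\le(Ee^{2pV})^{1/2}\big(e^{-2pc_2\mu n}+2e^{-\theta n}\big)^{1/2}\le\sqrt{3M_0}\,e^{-p(c_2-2C_0p\kappa^2)\mu n}.$$

Windows with $n<n_0$ are covered by enlarging the constant. Thus $\phi\in\mathcal S_p^\eta$ whenever $2C_0p\kappa^2<c_2$. If $\omega(r)=o(r)$, then $\kappa$ may be arbitrarily small, which proves part 2. A fixed finite $\kappa$ proves part 3.

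*Necessity (part 1):* Take $g\equiv1$, and fix $\mu\le\mu^*$ and $n$ with $Me^{-\alpha\mu n}<1$. If (4) fails, there are windows $I_i$ of length $n$ and unit vectors $u_i$ such that $\sum_{k\in I_i}E(u_i^\top\phi_k)^2\to0$. By telescoping,

$$u_i-\beta_\mu(I_i)u_i=\mu\sum_{k\in I_i}\beta_\mu\big(I_i\cap(k,\infty)\big)\,\phi_k(\phi_k^\top u_i).$$

Since the $\phi_k$ are bounded in probability, the right side tends to zero in probability. Hence $\liminf_iE\|\beta_\mu(I_i)\|^p\ge1$, which contradicts (3). □

### B. Proof of Theorem 2

The determinant will reduce the problem to a scalar one. To remove the singularity of $\log|1-u^2|$, we average over step-sizes. Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put

$$\ell(u)=\int\log|1-su^2|\,\chi(s)\,ds,\qquad\ell_\eta(u)=\max_{1-\eta\le g\le1}\ell(\sqrt g\,u),\qquad u\ge0.$$

We need four properties of these functions.

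**(a)** The function $x\mapsto\ell(|x|)$ is twice continuously differentiable on $\mathbb R^d$, with bounded Hessian. This is clear for $|x|\le1/2$. For $u\ge1/4$, it follows from

$$\ell(u)=2\log u+(\log|\cdot|*\chi)(u^{-2}),$$

because the convolution is smooth.

**(b)** By the same formulas, $\ell_\eta(u)=O(u^2)$ near zero, and $\ell_\eta(u)-2\log_+u$ is bounded.

**(c)** The function $\ell$ is strictly decreasing on $[0,1/2]$, negative on $(0,1]$, and strictly increasing on $[1,\infty)$. Hence it has a unique positive zero $u_0>1$. The continuous function $\ell_\eta$ is negative on $(0,u_0)$ and positive on $(u_0,\infty)$.

**(d)** We have $\int_0^\infty\ell(u)u^{-2}\,du=0$. Indeed, $u^{-2}\log|1-u^2|$ is absolutely integrable and has the primitive

$$\log\Big|\frac{1-u}{1+u}\Big|-\frac{\log|1-u^2|}u.$$

This primitive is continuous at $1$ and tends to zero at $0$ and at $\infty$. Scaling and Fubini's theorem give the claim.

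**Lemma 6.** *Let Condition G hold and let $\phi\in\mathcal S_p^\eta$. There are constants $C_1$ and $K_p$ such that, for all $I$, all $r>0$, and all $y$ with $\|y\|^2\le r^2n$,*

$$\frac1n\sum_{k\in I}\ell_\eta(|(Ay)_k|)\le\frac{C_1r}{\sqrt p}+K_pr^2.\tag{15}$$

*The constant $C_1$ depends only on $d$ and $\sup_kE|\phi_k|^2$.*

*Proof:* Put $f=Ay$, and choose $g_k$ attaining the maximum in $\ell_\eta(|f_k|)$. We may assume that $M\ge1$ and that $y$ lies in the span of the rows indexed by $I$. Let $\mu\le\mu^*/2$ and $s\in(1,2)$. Since $|\det B|\le\|B\|^d$ for any $d\times d$ matrix $B$, stability gives

$$E\prod_{k\in I}\big|1-s\mu g_k|\phi_k|^2\big|^{p/d}\le M.$$

The law of $\varepsilon\pm y/\sqrt\mu$ has relative entropy $\|y\|^2/(2\mu)$. By (9), for either sign,

$$\sum_{k\in I}E\log\Big|1-sg_k|f_k\pm\sqrt\mu\,\phi_k|^2\Big|\le\frac dp\Big(\log M+\frac{r^2n}{2\mu}\Big).$$

Integrate against $\chi(s)\,ds$ and average over the two signs. Fubini's theorem applies because the positive parts are integrable. By (a),

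$$\tfrac12\ell(|x+z|)+\tfrac12\ell(|x-z|)\ge\ell(|x|)-C'|z|^2.$$

Writing $C''=C'\sup_kE|\phi_k|^2$, we obtain

$$\frac1n\sum_{k\in I}\ell_\eta(|f_k|)\le\frac{d\log M}{pn}+\frac{dr^2}{2p\mu}+C''\mu.\tag{16}$$

Let $a^2=\sup_k\sum_j\|A_{kj}\|^2$. If $a^2r^2n\le1$, then every $|f_k|\le1$, and the left side of (15) is nonpositive by (c). Otherwise $1/n<a^2r^2$, and the first term on the right of (16) is at most a constant times $r^2$. Taking $\mu=\min(\mu^*/2,\,r/\sqrt p)$ proves (15), with $C_1=d/2+C''$. □

The left side of (15) contains negative terms, so it does not directly count large outputs. We remove the cancellation by integrating over the amplitude of the input.

Choose $\rho\in[1,2)$, depending only on $\eta$, such that

$$\int_0^\infty\ell_\eta(u)u^{-1-\rho}\,du\ge0.\tag{17}$$

If $\eta=0$, take $\rho=1$ and use (d). If $\eta>0$, then $\ell_\eta\ge\ell$, with strict inequality on $(0,1/2]$. The integral is then positive at $\rho=1$. By (b) and dominated convergence, it remains positive for some $\rho>1$, which we choose.

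Define

$$\Psi(v)=\int_1^\infty\ell_\eta(tv)t^{-1-\rho}\,dt=v^\rho\int_v^\infty\ell_\eta(u)u^{-1-\rho}\,du.$$

By (c), the last integral is strictly increasing in $v$ on $[0,u_0]$ and positive on $[u_0,\infty)$. With (17), this shows that $\Psi(v)>0$ for every $v>0$. Also $\Psi(0)=0$, and $\Psi(v)\to\infty$ as $v\to\infty$ by (b). Thus there is $c_3>0$, depending only on $\eta$, such that

$$\Psi(v)\ge c_3\mathbf 1(v\ge1),\qquad v\ge0.\tag{18}$$

Now let $r<1$, $\|y\|^2\le r^2n$, and $f=Ay$. Put $\Phi(t)=n^{-1}\sum_{k\in I}\ell_\eta(t|f_k|)$. Lemma 6 applied to $ty$ gives

$$\Phi(t)\le C_1rt/\sqrt p+K_pr^2t^2.$$

For $t\ge1/r$, property (b) and this bound at $1/r$ give

$$\Phi(t)\le\Phi(1/r)+2\log(rt)+O(1)\le K_p'+2\log(rt).$$

Use the first bound on $[1,1/r]$ and the second on $[1/r,\infty)$. By (18),

$$c_3\frac{\#\{k\in I:|f_k|\ge1\}}n\le\int_1^\infty\Phi(t)t^{-1-\rho}\,dt\le\frac{C_1r}{\sqrt p}\int_1^{1/r}t^{-\rho}\,dt+K_p''r^\rho,$$

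where $K_p''$ does not depend on $I$, $y$, or $r$. Take the supremum over $I$ and $y$. The remaining integral equals $\log(1/r)$ if $\rho=1$, and is at most $1/(\rho-1)$ if $\rho>1$. Both assertions follow. □

### C. Proof of Theorem 3

*Part 1:* Let the $\varepsilon_k$ be independent standard normal variables. A *frame of type $m$* consists of $9m^2$ consecutive instants, starting at some $k_0$. On it, set $\phi_k=\varepsilon_{k_0}$ if $m$ divides $k-k_0$, and $\phi_k=\varepsilon_k$ otherwise. Partition time into frames so that each type $m\ge1$ occurs in arbitrarily long runs.

The filter is causal, with a single unit coefficient in each row. Condition (4) holds because $E\phi_k^2=1$.

If a frame shares $n'$ instants with $I$, its repeated sample occurs in $I$ at most $n'/m+1\le3\sqrt{n'}+1$ times. An input with $\|y\|^2\le r^2n$ has at most $r^2n$ coordinates of modulus at least one. By the Schwarz inequality, these occupy at most $r^2n+3\sqrt{r^2n\cdot n}$ instants of $I$. Hence $\omega(r)\le r^2+3r$.

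Fix $\mu>0$, put $m=\lceil1/\mu\rceil$, and let $\zeta$ be standard normal. For a frame $J$ of type $m$,

$$E\beta_\mu(J)^2=E(1-\mu\zeta^2)^{18m}\cdot(1-2\mu+3\mu^2)^{9m(m-1)}.$$

Since $E\zeta^{2k}\ge k!\ge(k/e)^k$, Minkowski's inequality bounds the first factor below by

$$(18\mu m/e-1)^{18m}\ge5^{18m}.$$

Since $1-2\mu+3\mu^2\ge e^{-2\mu}$ and $\mu(m-1)<1$, the second factor is at least $e^{-18m}$. Thus $E\beta_\mu(J)^2\ge(5/e)^{18m}>1$. Different frames are independent, so long runs of type $m$ give $\sup_IE\beta_\mu(I)^2=\infty$.

*Part 2:* We take

$$\phi_{2k-1}=a_k\varepsilon_0,\qquad\phi_{2k}=1,$$

with $\varepsilon_0$ standard normal and deterministic $a_k\in[0,2]$. The filter is causal and BIBO stable, and (4) holds. The $a_k$ are built from the zeros of the Chebyshev polynomials $\mathsf T_{2L}$.

The *group of size $L$* is the list $b_{L,1},\dots,b_{L,L}$, where

$$b_{L,j}^{-1}=L\sin\frac{(2j-1)\pi}{4L}.$$

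We have $b_{L,1}\ge1$, $b_{L,j}\le2/j$, and

$$\prod_{j=1}^L(1-b_{L,j}^2x^2)=(-1)^L\mathsf T_{2L}(x/L).$$

For $0\le x\le L$, this product has modulus at most one. For $x>L$, the logarithm of its modulus is at most $2L\log(2x/L)\le4\sqrt{Lx}$. Any part of a group contributes at most

$$\sum_{j\ge1}2\log_+(2x/j)\le4x$$

to the logarithm of the modulus.

The *word of order $i$* consists of the groups of sizes $1,2,4,\dots,2^{i-1}$, followed by one zero. It has length $2^i$, and at least $i$ of its entries are at least one. A consecutive piece of a word contains complete groups of distinct dyadic sizes and at most two incomplete groups. For every such piece and every $x\ge0$,

$$\log\prod|1-a_k^2x^2|\le\sum_{L<x,\ L\text{ dyadic}}4\sqrt{Lx}+8x\le22x.\tag{19}$$

Form the sequence $(a_k)$ from successive epochs $m=1,2,\dots$. Epoch $m$ consists of $B_m=2^{i_m-2m}$ words of order $i_m$, where $i_m\ge2m$ is chosen below. Its length is $n_m=2^{2i_m-2m}$.

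Any $n$ consecutive terms of $(a_k)$ meet at most

$$U(n)=2+\sum_{m\ge1}\min(B_m,n2^{-i_m})\le2+\sum_{m\ge1}\min(B_m,2^{-m}\sqrt n)$$

words. By dominated convergence, $U(n)=o(\sqrt n)$.

Let $\mu\le1$. A window of length $n$ contains at least $(n-1)/2$ even instants. Applying (19) with $x=\sqrt\mu|\varepsilon_0|$ gives

$$|\beta_\mu(I)|\le\exp\{-\mu(n-1)/2+22U(n)\sqrt\mu\,|\varepsilon_0|\}.$$

Since $Ee^{t|\varepsilon_0|}\le2e^{t^2/2}$,

$$E|\beta_\mu(I)|^p\le2\exp\{p\mu[-(n-1)/2+242pU(n)^2]\}.$$

For each $p$, the expression in square brackets is at most a constant minus $n/4$. Hence $\phi\in\mathcal S_p$ for all $p>0$.

Finally, put $r_m=(2n_m)^{-1/2}$, which tends to zero. Use the unit input $y_0=1$ on the window of length $2n_m$ corresponding to epoch $m$. Since $\log(1/r_m)\le i_m$,

$$\omega(r_m)\ge\frac{B_mi_m}{2n_m}=\frac{2^{-m}}{\sqrt2}\,r_mi_m\ge2^{-m-1}r_m\log(1/r_m).$$

Because $\psi(r)=o(r\log(1/r))$, each $i_m$ can be chosen so large that the last expression is at least $\psi(r_m)$. □

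## V. CONCLUDING REMARKS

We have located the limit of the filter hypothesis in the stability theorem of [1].

1. Among BIBO-stable filters, $\omega(r)=o(r)$ is the weakest hypothesis that implies that theorem and is unaffected by small changes of the output gain.
2. For Gaussian signals with bounded second moments, excitation and $\omega(r)=o(r)$ characterize stability in all moments under any fixed step-size tolerance $\eta\in(0,1)$. For deterministic reuse of independent standard Gaussian samples, they also characterize it at constant step-size.
3. For general Gaussian signals and constant step-size, the sufficient order $o(r)$ and the necessary order $o(r\log(1/r))$ are both sharp.

We have not characterized constant-step stability between these two orders. The second example of Theorem 3 indicates that such a criterion must account for cancellation between large and small outputs of the filter.
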